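\documentclass{amsart}
\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage{amssymb,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
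\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Optimal Monte Carlo integration in the Cauchy--Kubota formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Up to a constant, the $k$-th intrinsic volume of a convex body in $\R^n$ is the mean volume of its $k$-dimensional projections. This article constructs unbiased estimators of the intrinsic volumes from one sample of $N$ independent uniform flags. Up to logarithmic factors, and uniformly over all convex bodies, the relative root mean square error is $N^{-1/2-2/(n-k)}$ for $k\le n-4$ and $N^{-1-1/(n-1)}$ for the surface area. Both rates are optimal among all nonadaptive methods, linear or not. For the two remaining values of $k$ the error is $o(N^{-1})$, and we determine the optimal exponent to within $1/k$. The estimators are nonlinear, and for $n\ge5$ every weighted cubature rule is slower by a power of $N$. The main tool is the metric entropy of $k$-th projection functions. For every $n$ and $k$ we show that it has order $\eps^{-\gamma}$, up to logarithmic factors, where $\gamma=\max\{(n-k)/2,\,2(n-1)/(k+3)\}$. The cases $k=1$ and $k=n-1$ give the known exponents for convex bodies and for zonoids.
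\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

Betke and McMullen \cite{BM} asked how accurately the size of a convex body can be estimated from the volumes of finitely many projections. By the Cauchy--Kubota formula, this is a question about numerical integration on Grassmann manifolds. Sorokin, Guo, and Lim \cite{SGL}, building on \cite{EGO}, recently showed that independent points with computable optimized weights are nearly optimal for Sobolev spaces on matrix manifolds. As an application they approximated several intrinsic volumes from a single sample of flags, and observed errors like $N^{-2/3}$ in $\R^3$ and $N^{-5/7}$ in $\R^5$.

Optimality in a Sobolev space does not decide what is possible in this application. The Cauchy--Kubota integrands can be too rough for the Sobolev theory, since those of a cube have kinks along hypersurfaces. On the other hand they form a very thin set of functions. Here we measure the size of this set, and use the answer to integrate its members at the optimal Monte Carlo rate in all but two codimensions. For the first two intrinsic volumes, the same random flags give errors $N^{-4/3}$ and $N^{-3/2}$ in $\R^3$, and $N^{-1}$ and $N^{-9/8}$ in $\R^5$, up to logarithmic factors and for every convex body.

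\subsection{Projection functions}\label{sec:proj}

Fix $n\ge2$ and $1\le k\le n-1$, and let
\[
c:=n-k
\]
be the codimension. A convex body is a nonempty compact convex set $K\subset\R^n$. We write $h_K$ for its support function, $K|E$ for its orthogonal projection onto a subspace $E$, and $\cB$ for the unit ball. Standard facts about mixed volumes $V(\cdot,\dots,\cdot)$ are taken from \cite{Sch}. Let $\mu$ be the uniform probability measure on $\Gr(k,\R^n)$. The \emph{projection function} of $K$ and its intrinsic volume are
\begin{equation}\label{eq:CK}
f_K(E):=\Vol_k(K|E),\qquad V_k(K)=\alpha_{n,k}\int_{\Gr(k,\R^n)}f_K\,d\mu,
\end{equation}
where $\alpha_{n,k}$ is such that $V_k=1$ on a $k$-dimensional unit cube. The $k$-dimensional member of a uniform complete flag has law $\mu$, so one sample of flags serves all $k$.

Let $\cF$ be the uniform closure of $\{f_K:V_k(K)\le1\}$. For a class $\cG$ of functions on $\Gr(k,\R^n)$, the metric entropy $\cH(\cG,\eps)$ is the logarithm of the least number of closed $\eps$-balls in the uniform norm that cover $\cG$. We write $\cH_2(\cG,\eps)$ for its analogue in $L_2(\mu)$.

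The entropy is known at the two ends of the range of $k$. For $k=1$ it has order $\eps^{-(n-1)/2}$, by the work of Dudley \cite{Dud} and Bronshtein \cite{Bro}. For $k=n-1$ the projection functions are support functions of zonoids, and Gardner, Kiderlen, and Milanfar \cite{GKM} obtained the exponent $2(n-1)/(n+2)$ from approximation by zonotopes. We know of no published sharp result for $1<k<n-1$.

The constants $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $n$. The symbol $\lessapprox$ allows a further factor $(\log N)^C$. We always assume $N\ge3$.

\subsection{Error of Monte Carlo methods for intrinsic volumes}

A \emph{method} evaluates $f_K$ at $N$ possibly random subspaces $E_1,\dots,E_N$ and returns a number $\widehat V$, which is a measurable function of the subspaces, the values, and auxiliary randomness. It is \emph{nonadaptive} if the subspaces are chosen before any value is seen. It is a \emph{weighted cubature rule} if moreover $\widehat V=\sum_iw_if_K(E_i)$, with real and possibly random weights that do not depend on $K$. This last class contains plain Monte Carlo, randomized quasi-Monte Carlo, and all the rules of \cite{SGL}. The error of a method is
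\[
\err(\widehat V):=\sup_{K:\,V_k(K)>0}\frac{\bigl(\E|\widehat V-V_k(K)|^2\bigr)^{1/2}}{V_k(K)}.
\]
To allow for rounding we also use $\err_\tau(\widehat V)$. Here the method receives the values of a measurable function $\tilde f$, and the supremum is also taken over all $\tilde f$ with $\|\tilde f-f_K\|_\infty\le\tau V_k(K)$.

For $k=n-1$ the best deterministic rules have error of order $N^{-1/2-3/(2(n-1))}$. The lower bound is due to Bourgain, Lindenstrauss, and Milman \cite{BLM}, and the upper bound to Bourgain and Lindenstrauss \cite{BL}, Matou\v sek \cite{Mat}, and Siegel \cite{Sie}. The case $k=1$ is close to the integration of convex functions of $d=n-1$ variables. For that problem Katscher, Novak, and Petras \cite{KNP} reached the optimal rate $N^{-1/2-2/d}$ by an adaptive Monte Carlo method.

We prove that independent flags give $\err\lessapprox N^{-\beta}$ for every $k$, where
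\begin{equation}\label{eq:beta}
\beta:=\begin{dcases}\frac12+\frac2c,&c\ge4,\\[2pt] 1+\frac{2}{(c+1)(n-1)},&c\le3.\end{dcases}
\end{equation}
Table~\ref{tab:rates} compares this with our lower bounds. The exponent $\beta$ is optimal among nonadaptive methods when $c\ge4$ or $c=1$. For $c\ge4$ it is optimal among adaptive methods too, as soon as an arbitrarily small rounding error is allowed. For $c=2,3$ a gap of less than $1/k$ remains, except when $(n,k)=(4,1)$.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
codimension & attained by & limit for & limit for\\[-5pt]
 & Algorithm~\ref{algo} & nonadaptive methods & weighted cubature\\
\hline
$c\ge4$ & $\frac12+\frac2c$ & $\frac12+\frac2c$ & $\frac12+\frac3{2\max\{k,c\}}$\\
$c=3$ & $1+\frac1{2(n-1)}$ & $1+\min\{\frac16,\frac1k\}$ & $\frac12+\frac3{2\max\{k,3\}}$\\
$c=2$ & $1+\frac2{3(n-1)}$ & $1+\min\{\frac12,\frac1k\}$ & $\frac12+\frac3{2\max\{k,2\}}$\\
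$c=1$ & $1+\frac1{n-1}$ & $1+\frac1{n-1}$ & $\frac12+\frac3{2(n-1)}$\\[4pt]
\end{tabular}
\caption{Exponents of $1/N$ in the error, from Theorems~\ref{thm:upper}, \ref{thm:lower}, and~\ref{thm:linear}. No method of the stated kind exceeds the exponents in the last two columns.}
\label{tab:rates}
\end{table}

\subsection{Challenges addressed in this article}

The estimator fits a polytope to half of the data and uses its projection function as a control variate on the other half. This is the classical separation of the main part \cite{Bak}. Two difficulties stand in the way of its analysis.
\begin{enumerate}
\item The first is to find the size of $\cF$. For $1<k<n-1$ the map $K\mapsto f_K$ is linear neither in the support function nor in the surface area measure. Theorem~\ref{thm:decomp} nevertheless writes $f_K$ as a sum of nonnegative functions, each determined by boundedly many points, with precise control at every scale. Sampling the terms of this sum gives Theorem~\ref{thm:entropy}, which determines the entropy exponent for all $n$ and $k$.
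\item The second is to pass from a fit on the sample to a fit in $L_2(\mu)$. Entropy is enough for this when $c\ge4$. When $c\le3$ it leads only to the final rate $N^{-1}$. In Theorem~\ref{thm:recovery} we go further by treating low frequencies linearly. This is affordable because, by theorems of Alesker and Bernstein \cite{AB} and Klain \cite{Kla}, projection functions have no more low frequencies, in order of magnitude, than functions on $\Sph^{n-1}$.
\end{enumerate}

\subsection{Outline of remaining sections}

Section~\ref{sec:methods} studies the class $\cF$. We construct the decomposition in Section~\ref{sec:decomp}, compute the entropy in Section~\ref{sec:entropy}, and treat recovery from samples in Section~\ref{sec:recovery}. Section~\ref{sec:MC} turns to integration, with the algorithm in Section~\ref{sec:impl}, the upper and lower bounds in Section~\ref{sec:rates}, and weighted cubature in Section~\ref{sec:linear}. Section~\ref{sec:conclusion} concludes.

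\section{Methods}\label{sec:methods}

\subsection{Local decomposition of projection functions}\label{sec:decomp}

We begin with two standard facts.

\begin{lemma}\label{lem:basic}
Let $K,K',L$ be convex bodies.
\begin{enumerate}
\item $\|f_K\|_\infty+\Lip f_K\lesssim V_k(K)\lesssim\|f_K\|_\infty$.
\item If $\min\{h_K,h_{K'}\}=h_L$, then $K\cup K'$ is convex and $f_{K\cup K'}+f_L=f_K+f_{K'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) For an orthonormal basis $v_1,\dots,v_c$ of $E^\perp$, the value $f_K(E)$ is a constant multiple of $V(K[k],[0,v_1],\dots,[0,v_c])$. This mixed volume is a seminorm in each $v_l$, and by monotonicity it is at most $CV_k(K)\prod_l|v_l|$. Nearby subspaces have nearby bases, which gives the first inequality. The second follows from \eqref{eq:CK}.

(2) Suppose that a point, say the origin, lies in $\conv(K\cup K')$ but not in $K\cup K'$. Then $h_K(u)<0$ and $h_{K'}(v)<0$ for some $u,v$. Since $h_L$ is convex, the segment $[u,v]$ is covered by the open sets $\{h_K<0\}$ and $\{h_{K'}<0\}$, and it meets both. These sets are disjoint because $\max\{h_K,h_{K'}\}\ge0$, a contradiction. Restricting support functions to $E$ gives $(K|E)\cap(K'|E)=L|E$, and the identity follows by inclusion--exclusion.
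\end{proof}

We shall exhaust $K$ by polytopes, adding one point at a time in an order that makes each addition local. The geometry is modeled on the cap coverings of B\'ar\'any and Larman \cite{BaL} and on their use in polytope approximation \cite{AFM,AM}. It is convenient to replace Macbeath regions by the ellipsoids of a self-concordant barrier.

By a theorem of Nesterov and Nemirovskii \cite{NN}, the interior of any full-dimensional convex body $K$ carries such a barrier $\Phi$, with a parameter $\vartheta\ge1$ that depends only on $n$. This is a convex $C^3$ function with positive definite Hessian which tends to infinity at $\partial K$. For $x\in\inte K$ put
\[
\|v\|_x:=\ip{\nabla^2\Phi(x)v}{v}^{1/2},\qquad \cE(x,r):=\{y:\|y-x\|_x\le r\}.
\]
We use the following properties, see \cite[Sections 4.1--4.3]{Nes}.
\begin{itemize}
\item[(B1)] The restriction $\phi$ of $\Phi$ to any line satisfies $|\phi'''|\le2(\phi'')^{3/2}$.
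\item[(B2)] If $\|y-x\|_x=r<1$, then $y\in\inte K$ and $(1-r)\|\cdot\|_x\le\|\cdot\|_y\le(1-r)^{-1}\|\cdot\|_x$.
\item[(B3)] $|\ip{\nabla\Phi(x)}{v}|\le\sqrt\vartheta\,\|v\|_x$ for all $v$.
\item[(B4)] If $y\in\inte K$ and $\ip{\nabla\Phi(x)}{y-x}\ge0$, then $\|y-x\|_x\le\vartheta+2\sqrt\vartheta$.
\end{itemize}

\begin{lemma}\label{lem:segment}
For every $\omega>0$ there is $R(\omega)\ge1$ with the following property. If the oscillation of $\Phi$ on a segment $[x,y]\subset\inte K$ is at most $\omega$, then $\|y-x\|_x\le R(\omega)$, and the norms $\|\cdot\|_x$ and $\|\cdot\|_y$ agree up to the factor $R(\omega)$.
\end{lemma}
\begin{proof}
Let $\phi(t)=\Phi(x+t(y-x))$ and $r=\|y-x\|_x>0$. By (B1) the function $(\phi'')^{-1/2}$ is $1$-Lipschitz, so $\phi''(t)\ge(t+1/r)^{-2}$. Hence
\[
2\omega\ge\phi(0)+\phi(1)-2\phi(\tfrac12)\ge\int_0^{1/2}t\,\phi''(t)\,dt\ge\log(1+r/2)-1,
\]
and $r\le2e^{2\omega+1}$. Applying this to any $z\in[x,y]$ and the endpoint farther from $z$ gives $\|y-x\|_z\le4e^{2\omega+1}$. Now cut the segment into $\lceil8e^{2\omega+1}\rceil$ equal parts and use (B2) on each.
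\end{proof}

For an integer $q$, let $\cA_q$ be the set of differences $f_{L'}-f_L$, where $L$ and $L'$ are polytopes with at most $q$ vertices and $V_k(L),V_k(L')\le1$.

\begin{theorem}\label{thm:decomp}
There is $q=q(n)$ such that every full-dimensional convex body $K$ with $V_k(K)\le1$ admits a decomposition
\[
f_K=\sum_{j=0}^\infty\sum_{i\in I_j}\psi_i,\qquad \psi_i\in\cA_q,\quad\psi_i\ge0,
\]
with the following properties for all $j\ge0$.
\begin{enumerate}
\item $|I_j|\lesssim2^{j(n-1)}$.
\item $\sum_{i\in I_j}\psi_i(E)\lesssim4^{-j}$ for every $E$.
\item $\sum_{i\in I_j}\|\psi_i\|_\infty\lesssim2^{j(c-2)}$.
\item $\sum_{i\in I_j}\Lip\psi_i\lesssim2^{j(c-1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Until the last step we replace the assumption $V_k(K)\le1$ by $\cB\subset K\subset n\cB$.

\emph{The net.} Let $\eta=1/100$, and choose a maximal set of points $x\in\inte K$ whose ellipsoids $\cE(x,\eta)$ are pairwise disjoint. Each sublevel set of $\Phi$ is compact and contains finitely many of these points. We may therefore list them as $x_1,x_2,\dots$ with $\Phi(x_i)$ nondecreasing. Put $P_i=\conv\{x_1,\dots,x_i\}$.

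By maximality and (B2), every $z\in\inte K$ has a net point in $\cE(z,3\eta)$. So every point of $\cE(z,\frac14)$ is within $4\eta$ of a net point in the norm $\|\cdot\|_z$. Every open half-space with $z$ on its boundary thus contains a net point of $\cE(z,\frac12)$, and $z$ lies in the convex hull of these points. In particular $\bigcup_iP_i=\inte K$. By (B2) and (B3) we have $\Phi\le\Phi(z)+\sqrt\vartheta$ on $\cE(z,\frac12)$. With $\omega=2\sqrt\vartheta$ this gives
\begin{equation}\label{eq:fill}
\Phi(z)\le\Phi(x_i)-\omega\quad\Longrightarrow\quad z\in\conv\{x_l:l<i,\ x_l\in\cE(z,\tfrac12)\}.
\end{equation}
For $i\ge2$ define $\psi_i=f_{P_i}-f_{P_{i-1}}\ge0$. Since $f_{P_1}=0$, we have $f_K=\sum_i\psi_i$. Let $a_{i,1}\ge\dots\ge a_{i,n}$ be the semiaxes of $\cE(x_i,1)\subset K$, and let
\[
I_j=\{i\ge2:\ n4^{-j-1}<a_{i,n}\le n4^{-j}\}.
\]

\emph{Locality.} Let $R=R(\omega)$. Call $x_l$ a neighbor of $x_i$ if $l<i$ and $x_l\in\cE(x_i,2R)$. Let $L_i$ be the convex hull of the neighbors, and let $L_i'=\conv(L_i\cup\{x_i\})$.

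If $x_l$ is a neighbor, convexity and (B3) give $\Phi(x_i)-2R\sqrt\vartheta\le\Phi\le\Phi(x_i)$ on $[x_i,x_l]$. By Lemma~\ref{lem:segment}, the disjoint ellipsoids $\cE(x_l,\eta)$ then lie in $\cE(x_i,C)$ and have volume comparable to it. Hence there are at most $q(n)-1$ neighbors.

We claim that $[x_i,x_l]$ meets $L_i$ for every $l<i$. This is clear for a neighbor. Otherwise, by Lemma~\ref{lem:segment}, the oscillation of $\Phi$ on the segment exceeds $\omega$, while $\Phi\le\Phi(x_i)$ there. Let $z$ be the point of the segment nearest to $x_i$ with $\Phi(z)=\Phi(x_i)-\omega$. The lemma applied to $[x_i,z]$ gives $\cE(z,\frac12)\subset\cE(x_i,2R)$, so $z\in L_i$ by \eqref{eq:fill}.

If $\ip{x_i}u>h_{L_i}(u)$, the claim forces $h_{P_{i-1}}(u)=h_{L_i}(u)$. Otherwise $h_{L_i'}(u)=h_{L_i}(u)$. Thus $\min\{h_{P_{i-1}},h_{L_i'}\}=h_{L_i}$, and Lemma~\ref{lem:basic} gives $P_i=P_{i-1}\cup L_i'$ and
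\begin{equation}\label{eq:local}
\psi_i=f_{L_i'}-f_{L_i},\qquad L_i\subset L_i'\subset K\cap\cE(x_i,2R).
\end{equation}

\emph{Thin caps.} Next we show that, for a unit vector $u$,
\begin{equation}\label{eq:cap}
\ip{x_i}u>h_{P_{i-1}}(u)\quad\Longrightarrow\quad w:=h_K(u)-h_{P_{i-1}}(u)\lesssim a_{i,n}.
\end{equation}
The cap $\Gamma=\{y\in\inte K:\ip yu>h_{P_{i-1}}(u)\}$ is convex, contains $x_i$, and misses $P_{i-1}$. By \eqref{eq:fill}, $\Phi>\Phi(x_i)-\omega$ on $\Gamma$. Given $y\in\Gamma$, let $z$ minimize $\Phi$ on $[x_i,y]$. Then Lemma~\ref{lem:segment} applies to $[x_i,z]$, and (B4) bounds $\|y-z\|_z$. Hence $\Gamma\subset\cE(x_i,C)$. Now shrink $K$ by the factor $w/(2n)$ toward a point where $\ip\cdot u$ is maximal. The result lies in the closure of $\Gamma$ and contains a ball of radius $w/(2n)$. This proves \eqref{eq:cap}.

Fix $E$. The sets $(P_i|E)\setminus(P_{i-1}|E)$ are disjoint and have volumes $\psi_i(E)$. If $y$ lies in the $i$-th set, there is a unit vector $u\in E$ with $\ip{x_i}u\ge\ip yu>h_{P_{i-1}}(u)$. As $h_K(u)\ge1$, \eqref{eq:cap} gives $\ip yu>(1-Ca_{i,n})h_K(u)$. When $C4^{-j}<1$, the sets with $i\in I_j$ therefore lie in $K|E$ and outside $(1-C4^{-j})(K|E)$. This proves item (2), which is trivial for the remaining $j$.

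For the same $u$, the ellipsoid $\cE(x_i,1)\subset K$ has width at most $2w\lesssim a_{i,n}$ in the direction $u$. Its projection onto $E\cap u^\perp$ has volume $\lesssim a_{i,1}\cdots a_{i,k-1}$. Such a $u$ exists whenever $\psi_i(E)>0$, so \eqref{eq:local} and Lemma~\ref{lem:basic} yield
\begin{equation}\label{eq:size}
\|\psi_i\|_\infty\lesssim a_{i,1}\cdots a_{i,k-1}\,a_{i,n},\qquad
\Lip\psi_i\lesssim\|f_{L_i'}\|_\infty\lesssim a_{i,1}\cdots a_{i,k}.
\end{equation}

\emph{Counting.} The map $x\mapsto x+4^{-j}\nabla\Phi(x)$ is injective, being the gradient of a strictly convex function. For $i\in I_j$, (B2) and (B3) give $|\nabla\Phi|\lesssim4^j$ on $\cE(x_i,\eta)$. So the map sends all these disjoint ellipsoids into $C\cB$. On the $i$-th of them its Jacobian is $\asymp\prod_l(1+4^{-j}a_{i,l}^{-2})$, and therefore
\[
\sum_{i\in I_j}\prod_{l=1}^n\Bigl(a_{i,l}+\frac{4^{-j}}{a_{i,l}}\Bigr)\lesssim1.
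\]
Each factor is at least $\max\{a_{i,l},2^{-j}\}$, and the last is at least $1/n$. Hence
\[
\sum_{i\in I_j}a_{i,1}\cdots a_{i,p}\lesssim2^{j(n-1-p)}\qquad(0\le p\le n-1).
\]
Together with \eqref{eq:size}, the cases $p=0$, $k-1$, $k$ give items (1), (3), (4).

\emph{General position.} By John's theorem, a translate of the given body has the form $TK$ with $T$ linear and $\cB\subset K\subset n\cB$. For every convex body $L$ we have $f_{TL}(E)=J(E)f_L(T^\top E)$, where $J>0$ does not depend on $L$. Taking $L=\cB$ shows that $J\lesssim V_k(TK)\le1$. So the functions $f_{TL_i'}-f_{TL_i}\in\cA_q$ sum to $f_{TK}$ and inherit items (1)--(3). By Lemma~\ref{lem:basic} their Lipschitz constants are $\lesssim\|f_{TL_i'}\|_\infty\lesssim\|f_{L_i'}\|_\infty$, so item (4) holds as well.
\end{proof}

\subsection{Metric entropy of projection functions}\label{sec:entropy}

Call a class $\cD$ \emph{simple} if its members satisfy $\|\phi\|_\infty+\Lip\phi\lesssim1$ and if $\cH(\cD,\eps)\lesssim\log(2+1/\eps)$ for all $\eps>0$.

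The class $\cA_q$ is simple. Indeed, the volume of the projection of $\conv\{y_1,\dots,y_q\}$ onto $E$ is a semialgebraic function of $(y_1,\dots,y_q,E)$. The subgraphs of the members of $\cA_q$ therefore have finite VC dimension, and the covering numbers of $\cA_q$ in $L_1(\mu)$ are polynomial in $1/\eps$ \cite[Chapter II]{Pol}. The same holds in the uniform norm, by Lemma~\ref{lem:basic} and the inequality $\|\phi\|_\infty^{1+kc}\lesssim\|\phi\|_1$ for functions with $\|\phi\|_\infty+\Lip\phi\lesssim1$.

The next lemma is a form of Maurey's empirical method \cite{Pis,BLM} that keeps track of variances.

\begin{lemma}\label{lem:sparse}
Let $\cD$ be simple. Let $\Sigma$ be the set of sums $\sum_i\phi_i$ of at most $M$ members of $\cD$ with $\sum_i\|\phi_i\|_\infty\le A$ and $\bigl\|\sum_i|\phi_i|\bigr\|_\infty\le B$. Then, with $\Lambda=\log(2+M+1/\eps)$,
\[
\cH(\Sigma,\eps)\lesssim\Lambda^2\min\bigl\{M,\ A\min\{A,B\}\,\eps^{-2}\bigr\}.
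\]
\end{lemma}
\begin{proof}
Replacing $B$ by $\min\{A,B\}$ does not change $\Sigma$, so assume $B\le A$. Assume also $\eps<B$, since otherwise the entropy is zero. For $\rho>0$ let $\xi_i$ be independent Bernoulli variables with means
\[
\pi_i=\min\bigl\{1,\max\{\|\phi_i\|_\infty/\rho,\,1/M\}\bigr\},
\]
and put $Z=\sum_i(\xi_i/\pi_i-1)\phi_i$. At a fixed $E$ the summands are centered and bounded by $\rho$, and their variances add up to at most $\rho B$. By Bernstein's inequality, $|Z(E)|>\eps/4$ with probability at most $2\exp(-\eps^2/(C\rho B))$.

Since $\Lip Z\lesssim M^2$, a grid of $e^{C\Lambda}$ points determines $\|Z\|_\infty$ to within $\eps/4$. Take $\rho$ to be a small constant multiple of $\eps^2/(B\Lambda)$. Then $\|Z\|_\infty\le\eps/2$ with probability at least $3/4$. By Markov's inequality, some such outcome also has $\sum_i\xi_i\le2(1+A/\rho)\lesssim AB\Lambda\eps^{-2}$, and of course $\sum_i\xi_i\le M$. Each retained term $\phi_i/\pi_i$ lies in $[1,M]\cdot\cD$, which has an $\eps/(2M)$-net of size $e^{C\Lambda}$. The lemma follows.
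\end{proof}

The following bodies are used in several lower bounds. For small $\delta>0$, take points $u_1,\dots,u_m\in\Sph^{n-1}$ such that the caps of radius $\delta$ around $\pm u_1,\dots,\pm u_m$ are disjoint. Let $\phi_j\ge0$ be an even smooth bump supported in the two caps around $\pm u_j$. We take it equal to $\kappa\delta^2$ on the caps of half the radius, with derivatives of order $l\le n$ bounded by $C\kappa\delta^{2-l}$. If $\kappa=\kappa(n)$ is small, then
\begin{equation}\label{eq:bumps}
h_{L_\theta}=1+\sum_{j=1}^m\theta_j\phi_j,\qquad\theta\in\{0,1\}^m,
\end{equation}
defines convex bodies with $\cB\subset L_\theta\subset2\cB$.

Let $Q$ be the unit cube of $\R^{k-1}\subset\R^n$, and let $W=(\R^{k-1})^\perp$, which has dimension $c+1$. For each $E$ choose measurably a unit vector $v_E\in E\cap W$, and note that $v_E\perp Q|E$. Comparing leading coefficients in $s$ gives, uniformly in $E$,
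\begin{equation}\label{eq:limit}
\lim_{s\to\infty}s^{1-k}f_{sQ+L_\theta}(E)=F_\theta(E):=2\Vol_{k-1}(Q|E)\,h_{L_\theta}(v_E).
\end{equation}

\begin{theorem}\label{thm:entropy}
Let $\gamma=\max\{c/2,\ 2(n-1)/(k+3)\}$. For all sufficiently small $\eps$,
\[
\eps^{-\gamma}\lesssim\cH_2(\cF,\eps)\le\cH(\cF,\eps)\lesssim\eps^{-\gamma}\log^5(1/\eps).
\]
\end{theorem}
\begin{proof}
The first entry of the maximum minus the second has the sign of $(c-4)(k-1)$. So $\gamma=c/2$ for $c\ge4$, and $\gamma=2(n-1)/(k+3)$ for $c\le4$.

For the upper bound it suffices, by density, to consider full-dimensional bodies. By item (2) of Theorem~\ref{thm:decomp}, the levels $j>j_0$ contribute at most $\eps/2$ for some $j_0$ with $4^{-j_0}\asymp\eps$. Apply Lemma~\ref{lem:sparse} to each other level, with accuracy $\eps/(2j_0+2)$. This gives
\[
\cH(\cF,\eps)\lesssim\log^4(1/\eps)\sum_{j\le j_0}\min\bigl\{2^{j(n-1)},\ 2^{j(c-4)}\eps^{-2}\bigr\}.
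\]
If $c\ge4$, the second entry of the minimum is $\lesssim\eps^{-c/2}$. If $c\le4$, bound the minimum by the geometric mean with weights $(4-c)/(k+3)$ and $(n-1)/(k+3)$, which equals $\eps^{-2(n-1)/(k+3)}$.

For the lower bound we use the Gilbert--Varshamov bound. It provides $\Theta\subset\{0,1\}^m$ with $\log|\Theta|\gtrsim m$ and pairwise Hamming distances at least $m/4$.

First take $m\asymp\delta^{-c}$ points $u_j\in W$. By \eqref{eq:limit}, $F_\theta\in C\cF$. The measure $\Vol_{k-1}(Q|E)^2\,d\mu(E)$ is invariant under rotations of $W$, so its image under $E\mapsto\pm v_E$ is uniform. Hence the functions $F_\theta$, $\theta\in\Theta$, have mutual $L_2$ distances $\gtrsim\delta^2$. This gives $\cH_2(\cF,\eps)\gtrsim\eps^{-c/2}$.

Now take $m\asymp\delta^{-(n-1)}$ points on the whole sphere, and let $\cR\phi(E)=\int_{\Sph^{n-1}\cap E}\phi$ be the Radon transform. The function $f_{(1-t)\cB+tL_\theta}$ is a polynomial of degree at most $k$ in $t\in[0,1]$, with derivative $\cR(h_{L_\theta}-1)$ at $t=0$. By interpolation in $t$, this derivative is a fixed linear combination of $k+1$ members of $\cF$. So the set of these derivatives has $L_2$ entropy at most $(k+1)\cH_2(\cF,\eps)$ at radius $C\eps$.

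For even $\phi$ one has $\|\cR\phi\|_2\asymp\|\phi\|_{H^{-\sigma}(\Sph^{n-1})}$ with $\sigma=(k-1)/2$, see \cite{Str}. Let $\phi=h_{L_\theta}-h_{L_{\theta'}}$ for distinct $\theta,\theta'\in\Theta$. Then $\|\phi\|_2\asymp\delta^2$ and $\|\phi\|_{H^\sigma}\lesssim\delta^{2-\sigma}$, so
\[
\|\cR\phi\|_2\gtrsim\|\phi\|_2^2/\|\phi\|_{H^\sigma}\gtrsim\delta^{(k+3)/2}.
\]
This gives $\cH_2(\cF,\eps)\gtrsim\eps^{-2(n-1)/(k+3)}$.
\end{proof}

\begin{remark}[Noisy measurements]
Suppose that $f\in\cF$ is observed at $N$ independent uniform subspaces with Gaussian noise of fixed variance. By Theorem~\ref{thm:entropy} and the general results of Yang and Barron \cite{YB}, the minimax $L_2$ error for estimating $f$ is $N^{-1/(2+\gamma)}$ up to logarithmic factors. For $k=1$ and $k=n-1$ these are the exponents of \cite{GKM}.
\end{remark}

\subsection{Recovery from independent projections}\label{sec:recovery}

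In this section $E_1,\dots,E_N$ are independent with law $\mu$. We say that $g$ is \emph{small on the sample} if $\max_i|g(E_i)|\le N^{-2}$. The following lemma applies the union bound of \cite{BEHW} to level sets.

\begin{lemma}\label{lem:level}
Let $\cG$ be a totally bounded class of continuous functions with $\|g\|_\infty\le b\lesssim1$. With probability $1-O(N^{-5}\log N)$, every $g\in\cG$ that is small on the sample satisfies
\[
\|g\|_2^2\lesssim N^{-4}+\sum_tt^2\min\Bigl\{1,\frac{\cH(\cG,t)+\log N}{N}\Bigr\},
\]
where $t$ runs over the numbers $2^lN^{-2}\le b$ with $l=0,1,\dots$.
\end{lemma}
\begin{proof}
Fix $t$ and a $2t$-net inside $\cG$ with at most $e^{\cH(\cG,t)}$ elements. Put $p_t=(\cH(\cG,t)+5\log N)/N$. With probability at least $1-N^{-5}$, each net element $g'$ with $\mu(|g'|>3t)>p_t$ has $|g'(E_i)|>3t$ for some $i$. If $g$ is small on the sample, its nearest net element has no such $i$, and so $\mu(|g|>5t)\le p_t$. Now sum over the dyadic ranges of $|g|$.
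\end{proof}

For $c\le3$ we need the entropy of the localized classes $\cG_r:=\{g\in\cF-\cF:\|g\|_2\le r\}$.

\begin{lemma}\label{lem:localentropy}
Let $c\le3$, let $1\le\lambda\le N$ be an integer, and put $\Delta=\lambda^{n-1}r^2+\lambda^{-4/(c+1)}$. Then $\|g\|_\infty^2\lesssim\Delta$ for $g\in\cG_r$, and $\cH(\cG_r,t)\lessapprox\Delta t^{-2}$ for $t\ge N^{-2}$.
\end{lemma}
\begin{proof}
For $U\in\SO(n)$ define $\varphi\in[0,\pi]$ by $\cos\varphi=\trace(U)/n$, so that $\varphi\asymp\|U-I\|$. Let $\chi$ be the probability density on $\SO(n)$ proportional to $(\sin(\lambda\varphi/2)/\sin(\varphi/2))^{2n^2}$. This Jackson kernel is a polynomial of degree at most $n^2\lambda$ in $U$. It satisfies $\int\varphi\,\chi\,dU\lesssim1/\lambda$, because $2n^2>\dim\SO(n)+1$. Put
\[
Sf(E)=\int_{\SO(n)}f(UE)\,\chi(U)\,dU.
\]
The operator $S$ is positive, and it does not increase $\|\cdot\|_2$, $\|\cdot\|_\infty$, or $\Lip$. Moreover $\|f-Sf\|_\infty\lesssim\Lip f/\lambda$. We treat $g-Sg$ and $Sg$ separately.

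\emph{High frequencies.} We have $\|g-Sg\|_\infty^2\lesssim\lambda^{-2}\le\Delta$. The class $(I-S)\cA_q$ is simple, uniformly in $\lambda$. After applying $I-S$, level $j$ of Theorem~\ref{thm:decomp} satisfies the hypotheses of Lemma~\ref{lem:sparse} with $A=C2^{j(c-1)}/\lambda$ and $B=C4^{-j}$, by items (4) and (2). The number $\zeta=2(c-1)/(c+1)$ lies in $[0,1]$, so
\[
A\min\{A,B\}\le A^{2-\zeta}B^\zeta\lesssim\lambda^{-4/(c+1)}.
\]
Only $O(\log N)$ levels matter at accuracy $t\ge N^{-2}$. Hence
\[
\cH\bigl((I-S)(\cF-\cF),t/2\bigr)\lessapprox\lambda^{-4/(c+1)}t^{-2}.
\]

\emph{Low frequencies.} The space $L_2(\mu)$ is a multiplicity-free sum of irreducible representations of $\SO(n)$, indexed by highest weights $(m_1,\dots,m_{\lfloor n/2\rfloor})$. By \cite[Theorem 1.2]{AB}, the cosine transform annihilates the summands with $|m_2|>2$. For $\phi$ in such a summand, this says that the valuation $K\mapsto\int f_K\phi\,d\mu$ vanishes on $k$-dimensional bodies. The valuation is continuous, even, translation invariant, and homogeneous of degree $k$, so it vanishes identically by Klain's theorem \cite{Kla}.

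Consequently $S$ maps $\cF$ into the space $\cP$ of real functions in the sum of the summands with $|m_1|\le n^2\lambda$ and $|m_2|\le2$. (For $n\le3$ the second condition is void.) Exactly $n-2$ positive roots involve the first coordinate. By Weyl's dimension formula, each of these $O(\lambda)$ summands therefore has dimension $\lesssim\lambda^{n-2}$, and $D:=\dim\cP\lesssim\lambda^{n-1}$.

Since $\cP$ is rotation invariant, its reproducing kernel equals $D$ on the diagonal. Thus $\|Sg\|_\infty^2\le Dr^2$, and a standard Gaussian element $G$ of $\cP$ has variance $D$ at every point. Along rotations in a fixed plane, members of $\cP$ are trigonometric polynomials of degree at most $n^2\lambda$. So a grid of $O(\lambda^{kc})$ points determines their uniform norm up to a factor $2$, and $(\E\|G\|_\infty)^2\lesssim D\log N$. The dual Sudakov inequality \cite[Section 3.3]{LT} states that the $L_2$ unit ball of $\cP$ has entropy $\lesssim(\E\|G\|_\infty)^2\eps^{-2}$ at radius $\eps$. Hence $\cH(S\cG_r,t/2)\lessapprox\lambda^{n-1}r^2t^{-2}$. Adding the two parts proves the lemma.
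\end{proof}

\begin{theorem}\label{thm:recovery}
With $\beta$ as in \eqref{eq:beta},
\[
\E\sup\bigl\{\|g\|_2^2:\ g\in\cF-\cF\text{ is small on the sample}\bigr\}\lessapprox N^{1-2\beta}.
\]
\end{theorem}
\begin{proof}
The supremum is always $\lesssim1$, and $\beta\le2$. So we may assume that $N$ is large and ignore events of probability $O(N^{-4})$.

If $c\ge4$, then Theorem~\ref{thm:entropy} gives $\cH(\cF-\cF,t)+\log N\lessapprox t^{-c/2}$ for $N^{-2}\le t\lesssim1$. Since $\min\{1,x\}\le x^{4/c}$, each term of the sum in Lemma~\ref{lem:level} is $\lessapprox N^{-4/c}=N^{1-2\beta}$.

If $c\le3$, apply Lemmas~\ref{lem:level} and~\ref{lem:localentropy} to $\cG_r$ for all dyadic $r$ with $N^{-2}\le r\lesssim1$. Let $g$ be small on the sample with $\|g\|_2\ge N^{-2}$, and take $r$ with $r/2<\|g\|_2\le r$. Then
\[
\|g\|_2^2\le CN^{-4}+\frac{\Lambda}{N}\Bigl(\lambda^{n-1}\|g\|_2^2+\lambda^{-4/(c+1)}\Bigr),
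\]
where $\Lambda=C(\log N)^C$ does not depend on $\lambda$. Choose $\lambda=\lfloor(N/(2\Lambda))^{1/(n-1)}\rfloor$ and absorb the term containing $\|g\|_2^2$ into the left side. This leaves $\|g\|_2^2\lessapprox N^{-1-4/((c+1)(n-1))}=N^{1-2\beta}$.
\end{proof}

\section{Monte Carlo estimation of intrinsic volumes}\label{sec:MC}

\subsection{Implementation}\label{sec:impl}

Fix an enumeration of the polytopes with rational vertices. The algorithm uses $2N$ evaluations for each $k$, which does not affect the rates.

\begin{algo}\label{algo}
Draw $2N$ independent uniform flags in $\R^n$. For each $k$ of interest, let $E_1,\dots,E_{2N}$ be their $k$-dimensional members and proceed as follows.
\begin{enumerate}
\item Obtain the value $y_i$ of the integrand at $E_i$, for $1\le i\le2N$.
\item Call a rational polytope $P$ \emph{admissible} if $|f_P(E_i)-y_i|\le2N^{-3}V_k(P)$ for $1\le i\le N$. Let $v$ be the infimum of $V_k$ over admissible polytopes, and take the first admissible $P$ with $V_k(P)\le2v$.
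\item Return
\[
\widehat V_k=V_k(P)+\frac{\alpha_{n,k}}N\sum_{i=N+1}^{2N}\bigl(y_i-f_P(E_i)\bigr).
\]
\end{enumerate}
\end{algo}

Suppose that $V_k(K)>0$ and $|y_i-f_K(E_i)|\le N^{-3}V_k(K)$. Then all rational polytopes near $K$ are admissible, so $v\le V_k(K)$. If $y_1=\dots=y_N=0$, a single point is admissible. Otherwise $v>0$ by Lemma~\ref{lem:basic}. In both cases $P$ exists and is a measurable function of the data.

Our measure of cost is the number of projections, and for general $k$ we make no claim about the running time of step (2). For $k=n-1$ that step can be replaced by a linear program. One fits $\sum_jw_j|\ip{u_j}\cdot|$ to the data, with $w_j\ge0$ and with the $u_j$ in an $(N^{-3}/C)$-net of the sphere. Here $\sum_jw_j$ takes the place of $V_k(P)$ and is minimized. By Cauchy's projection formula there is a feasible fit with $\sum_jw_j=V_k(K)$, and by Minkowski's existence theorem every fit lies in $(\sum_jw_j)\cF$. This is all that the next proof needs.

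\subsection{Optimal error convergence}\label{sec:rates}

\begin{theorem}\label{thm:upper}
For all $1\le k\le n-1$ and $0\le\tau\le N^{-3}$, Algorithm~\ref{algo} satisfies
\[
\err_\tau(\widehat V_k)\lessapprox N^{-\beta},
\]
with $\beta$ as in \eqref{eq:beta}. For exact data, $\widehat V_k$ is unbiased.
\end{theorem}
\begin{proof}
Since $V_k(P)\le2V_k(K)$, the function $g=(f_K-f_P)/(2V_k(K))$ lies in $\cF-\cF$. For $i\le N$ we have $|g(E_i)|\le\frac52N^{-3}\le N^{-2}$. So $\E\|g\|_2^2\lessapprox N^{1-2\beta}$ by Theorem~\ref{thm:recovery}. Replacing $y_i$ by $f_K(E_i)$ in step (3) changes the output by at most $\alpha_{n,k}N^{-3}V_k(K)$. After this replacement, and conditionally on the first $N$ flags, the output has mean $V_k(K)$ by \eqref{eq:CK}, and its variance is $\lesssim V_k(K)^2\|g\|_2^2/N$. Taking expectations completes the proof.
\end{proof}

The lower bounds use Bakhvalov's method of averaging over a random integrand \cite{Bak}.

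\begin{theorem}\label{thm:lower}
Let $1\le k\le n-1$, and let $\widehat V$ be a method with $N$ evaluations.
\begin{enumerate}
\item If $\widehat V$ is nonadaptive, then $\err(\widehat V)\gtrsim N^{-1/2-2/c}$.
\item For every $\tau>0$ we have $\err_\tau(\widehat V)\gtrsim N^{-1/2-2/c}$, even if $\widehat V$ is adaptive.
\item If $\widehat V$ is nonadaptive, then $\err(\widehat V)\gtrsim N^{-1-1/k}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first two items we use the bodies $sQ+L_\theta$, with $s\ge1$ and with $m\asymp\delta^{-c}$ points $u_j\in W$ in \eqref{eq:bumps}. They satisfy $V_k(sQ+L_\theta)\asymp s^{k-1}$. In the expansion of $V_k(sQ+L_\theta)$ into mixed volumes, every term is monotone in $L_\theta$. The term linear in $L_\theta$ is a positive multiple of
\[
s^{k-1}V(Q[k-1],L_\theta,\cB[c]),\qquad\text{and hence of}\qquad s^{k-1}\int_{\Sph^{n-1}\cap W}h_{L_\theta}.
\]
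So changing one coordinate $\theta_j$ from $0$ to $1$ increases $V_k$ by $\gtrsim s^{k-1}\delta^{c+2}$, whatever the other coordinates are. Suppose that $m'$ coordinates are independent fair bits and the rest are fixed. Bessel's inequality for the orthonormal variables $2\theta_j-1$ then gives
\begin{equation}\label{eq:var}
\operatorname{Var}V_k(sQ+L_\theta)\gtrsim s^{2k-2}\,m'\,\delta^{2c+4}.
\end{equation}

(1) Let $K=U(Q+L_\theta)$, where $U\in\SO(n)$ and $\theta$ are uniform and independent of each other and of the method. Each $U^{-1}E_i$ has law $\mu$, so it meets the support of a given $\phi_j$ with probability $\lesssim\delta^c$. Take $\delta^c$ to be a small constant multiple of $1/N$. Then the number $m'$ of bumps missed by all these subspaces has mean at least $m/2$. The data do not depend on the corresponding coordinates of $\theta$. Conditioning on everything else and using \eqref{eq:var}, we find that the mean square error is $\gtrsim\delta^{c+4}\asymp N^{-1-4/c}$.

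(2) Take $\delta^c\asymp1/N$ with $m\ge2N$, and let $\theta$ be uniform. By \eqref{eq:limit}, if $s$ is large then $\tilde f=s^{k-1}F_\theta$ is an allowed input for $K=sQ+L_\theta$. Its value at $E$ depends on at most one coordinate of $\theta$, whose index is determined by $E$. Reveal this coordinate at each evaluation. Given the auxiliary randomness and the revealed bits, at least $m/2$ coordinates remain independent and fair. Now apply \eqref{eq:var}.

(3) For $K\subset\R^{k+1}\subset\R^n$ and $z\in\R^{k+1}$, let $b_K(z)=|z|\Vol_k(K|z^\perp)$ be the brightness function of $K$ within $\R^{k+1}$. The projection $\R^{k+1}\to E$ has a nontrivial kernel. Hence $f_K(E)=b_K(z_E)$ for a vector $z_E$ that does not depend on $K$. Also $V_k(K)$ is a constant multiple of $\int_{\Sph^k}b_K$.

Let $K_0$ be the unit ball of $\R^{k+1}$, and write $z=(z',z_{k+1})$. Take a nonzero even smooth function $\phi\ge0$ on $\Sph^k$, supported where $|z'|\le|z_{k+1}|$, and extend it to be homogeneous of degree one. The cosine transform is a bijection on even smooth functions. So, if $\phi$ is scaled to be small, Minkowski's existence theorem gives a body $K_1$ with $b_{K_1}=b_{K_0}+\phi$, see \cite[Sections 3.5 and 8.2]{Sch}.

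For $T=\diag(1,\dots,1,1/\delta)$ we have $b_{TK}(z)=b_K(z'/\delta,z_{k+1})$. Therefore
\[
V_k(TK_0)\asymp\delta^{-1},\qquad V_k(TK_1)-V_k(TK_0)\asymp\delta^k,
\]
and the brightness functions of $TK_0$ and $TK_1$ agree outside a subset of $\Sph^k$ of measure $\lesssim\delta^k$. Pick one of these two bodies by a fair coin, and apply a uniform rotation of $\R^{k+1}$. Take $\delta^k$ to be a small constant multiple of $1/N$. With probability at least $1/2$ the data do not depend on the coin. Hence $\err(\widehat V)\gtrsim\delta^{k+1}\asymp N^{-1-1/k}$.
\end{proof}

\subsection{Comparison with weighted cubature}\label{sec:linear}

The spherical harmonics argument of \cite{BLM} extends readily to random rules and to all $k$. It shows that the nonlinear step of Algorithm~\ref{algo} cannot in general be replaced by a choice of points and weights.

\begin{theorem}\label{thm:linear}
Every weighted cubature rule $\widehat V$ with $N$ points satisfies
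\[
\err(\widehat V)\gtrsim N^{-1/2-3/(2d)},\qquad d=\max\{k,c\}.
\]
\end{theorem}
\begin{proof}
For $v\in\Sph^d$ let $K_v$ be a $k$-dimensional unit cube. We place it in $v^\perp\cap\R^{k+1}$ if $d=k$, and otherwise in $\R^{k-1}\oplus\R v$ with $v\in W$. In both cases the Pl\"ucker vector of this subspace is linear in $v$. Thus $f_{K_v}(E)=|\ip v{z_E}|$ for some $z_E\in\R^{d+1}$, while $V_k(K_v)=1$.

Fix the points and weights. As a function of $v$, the error is the cosine transform of an even measure $\nu$. This measure is a fixed positive multiple of the uniform measure, minus a signed measure with at most $2N$ atoms. On harmonics of even degree $l$, the cosine transform has multipliers of modulus $\asymp(1+l)^{-(d+3)/2}$, see \cite[Section 3.4]{Gro}. So the $L_2(\Sph^d)$ norm of the error is
\[
\asymp\|\nu\|_{H^{-(d+3)/2}}\gtrsim N^{-(d+3)/(2d)},
\]
by the lower bound $N^{-s/d}$ for cubature in $H^s$ with arbitrary real weights \cite{BCC}. It remains to square and average over the points and weights.
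\end{proof}

For $n\ge5$ we have $d\ge3$, so the exponent in Theorem~\ref{thm:linear} is at most $\min\{1,\frac12+\frac3{2c}\}<\beta$. For the surface area it is smaller than $\beta$ whenever $n\ge3$, and the difference tends to $1/2$ as $n\to\infty$.

\section{Conclusion}\label{sec:conclusion}

We determined the entropy exponent of $k$-th projection functions for all $n$ and $k$, and used the underlying decomposition to estimate all intrinsic volumes from one sample of independent flags. For $k\le n-4$ and for the surface area, the resulting rates are optimal among nonadaptive methods up to logarithmic factors. In these cases quasi-Monte Carlo or optimized point sets cannot improve the exponent reached by independent points, whereas a nonlinear use of the values improves on every choice of weights once $n\ge3$. We have not determined the exact exponent in codimensions two and three, apart from $(n,k)=(4,1)$, nor the optimal powers of the logarithm.

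\end{document}
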